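# From Streaming Algorithms to Layered kJoin Sketches: The Price of Mergeability for Symmetric Flow Spread Queries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Flow spreads are commonly measured by hashing flows into shared bit arrays, which can be merged across streams. We ask how much memory any other design could save. We consider insertion-only streams with duplicates, and queries whose valid answers depend only on the spread of one queried flow and on the multiset of the other spreads. Suppose an arbitrary randomized algorithm answers such a query with $p$ passes and $S$ bits. We prove that a fixed stack of super kJoin bitmaps, recorded in one pass and merged by bitwise OR, answers it with $\tilde O((pS)^5)$ bits. For monotone queries, which include per-flow estimation, positive moments and symmetric norms, $\tilde O((pS)^2)$ bits suffice. This exponent is optimal among all mergeable sketches, already for two-pass algorithms. For inputs with $N$ distinct items, we assume ideal hashing, identifiers of $3\log_2N$ bits, and correctness of the given algorithm on up to $8N$ distinct items. The error probability grows from $\delta$ to at most $2\delta+o(1)$, and decoding is offline.**

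## I. Introduction

Many Internet measurements concern a stream of items $\langle f,e\rangle$, in which $f$ names a flow and $e$ is an element. The *spread* of a flow is its number of distinct elements, such as the number of destinations contacted by one source. An operator may want the spread of a given flow, the number of flows above a threshold, or a moment of the spread distribution.

One family of solutions places duplicate-filtering structures in a CountMin-like table [2], [3]. The report on kJoin and super kJoin sketches [1] asks whether this inherited design suits spread estimation. It improves the design by joining bitmaps position by position and by scattering each flow's bitmaps through memory. The improved sketches still ignore arrival order, so sketches of different streams can be merged.

Other solutions give up this property. They admit and evict flows, count behind a duplicate filter, or maintain running estimates [5], [6], [7]. The general form of the question in [1] is therefore the following: *how far can shared bitmaps be from the best possible streaming algorithm?*

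**Challenge:** We must compare one data structure with all algorithms, without knowing the query. An algorithm may count packets, exploit arrival order, or read the stream again. For general approximation and promise problems, streaming algorithms cannot be made mergeable at small cost [10]. A positive answer must use something particular to spreads.

**Contributions:** Let $B=pS$ be the number of passes of an algorithm times its memory in bits. In the model of Section II-A we prove three results.

First, we design *layered kJoin sketches* and show that one such sketch, of $\tilde O(B^5)$ bits, answers every symmetric spread query that an algorithm of cost $B$ can answer (Theorem 1). In particular, whatever can be answered with polylogarithmic memory and passes can be answered from a mergeable bit array of polylogarithmic size.

Second, for monotone queries we reduce the size to $\tilde O(B^2)$ (Theorem 2).

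Third, we give a monotone query that takes two passes and $\tilde O(B)$ bits, while every mergeable sketch needs $\Omega(B^2)$ bits (Theorem 3).

The decoder uses the given algorithm as a black box. It reads a rough description of the traffic from the sketch, generates a synthetic stream from that description, and runs the algorithm on it. Duplicates are arranged in the synthetic stream so that the algorithm cannot detect the errors in the description.

## II. Background

### A. Streaming Model and Queries

Let $N=2^L$ be sufficiently large. The notation $\tilde O$ hides powers of $L$. Flow and element identifiers have $3L$ bits. An input stream has at most $N$ distinct items, which may repeat, and no deletions. The spread of flow $g$ is $c_g$. Hash functions are fully random and are not charged to memory. The input does not depend on them.

After the stream has been processed, a flow $f$ is queried. The *profile* is the sequence of spreads of the other flows, sorted in decreasing order and padded with zeros. Profiles are compared coordinatewise.

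A *symmetric spread query* assigns an arbitrary set of valid answers to each pair consisting of $c_f$ and a profile. This covers global statistics, which do not single out $f$, and promise problems, which accept every answer outside the promise.

A query is *monotone* if its valid answers form a real interval $[\mathrm{lo},\mathrm{hi}]$ and each endpoint is monotone in $c_f$ and monotone in the profile. The four directions of monotonicity may differ. Examples are:

- estimating $c_f$ within $\epsilon c_f+E$, where $E$ is any nondecreasing function of the profile;
- approximating a positive moment or any symmetric norm of the spreads;
- approximating the number of flows above a threshold.

A *streaming algorithm* $\mathcal A$ makes $p$ passes and keeps at most $S$ bits between items. It may use hash functions, fresh random coins and unlimited computation. Its *cost* is $B=pS$. It *has error $\delta$* if its answer is valid with probability at least $1-\delta$, for every $f$ and every stream with at most $8N$ distinct items and length at most $N^3$.

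### B. kJoin and Super kJoin

In kJoin [1], a flow is recorded in $k$ shared bitmaps, and a query takes their bitwise AND. Super kJoin makes these bitmaps logical: their segments are hashed to different places in $k$ physical arrays, following the virtual sketches of [3]. We keep both ideas. We use segments of one bit, hash elements independently in each array, and add sampling.

### C. Other Related Work

The closest result in spirit is that turnstile algorithms can be replaced by linear sketches [8]. That reduction relies on deletions and very long streams, and it fails under natural restrictions on the streams [9]. Feldman et al. [10] make streaming algorithms for order-independent total functions mergeable. They also show that this is impossible in general for promise problems and for problems with several valid answers. Both kinds are included among our queries.

For item frequencies, level-set sampling [11] leads to characterizations of sums [12] and symmetric norms [13]. Multi-objective samples [14] serve many sum statistics at once. For spreads, there are algorithms for particular queries [2], [4], [5] and lower bounds for cascaded norms with deletions [15]. We know of no published simulation of arbitrary streaming algorithms for spread queries.

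Our sampling follows [4] and [11]. Our analysis uses the Hellinger method of [16], an inequality of Jayram [17], and a weighted form of the correlation bound of Hadar et al. [18]. We prove the versions that we need. Combining gap problems with disjointness goes back to Woodruff and Zhang [19].

## III. Layered kJoin Sketches

### A. Motivation

Logical bitmaps limit the noise that a large flow can cause. When we measure spreads near $2^j$, the effective number of competing flows is
$$K_j=\sum_{g\ne f}\min\{1,c_g/2^j\}.$$
Thus room for $w$ logical bitmaps lets us measure about a $w/K_j$ fraction of the flows at that scale. Section V shows that the same quantity $K_j$ limits every algorithm.

Since $K_j$ is nonincreasing and $2^jK_j$ is nondecreasing in $j$,
$$K_i\min\{1,2^{i-j}\}\le K_j\quad\text{for all }i,j. \tag{1}$$

### B. Design

The parameters are a width $w\ge L^2$ and a precision $\gamma\le1/100$. Fix a sufficiently large integer constant $C$. Let $l$ be the least power of two with $l\ge CL/\gamma^2$, and put
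$$k=8L,\qquad m=\lceil Clw\rceil,\qquad \theta_j=\min\{1,l/2^{j+4}\},\qquad \Lambda=CL.$$

There is a layer $(a,j)$ for each $0\le a\le L$ and $0\le j\le L+1$. A layer has $k$ arrays of $m$ bits. In each array, every flow has a logical bitmap of $l$ bits, which are hashed independently to physical positions. The total memory is
$$O(L^4w/\gamma^2)\text{ bits}. \tag{2}$$

• *Recording.* Let $u(g)$ and $u(g,e)$ be independent uniform hash values in $[0,1]$. Layer $(a,j)$ *admits* $\langle g,e\rangle$ if $u(g)\le4^{-a}$ and $u(g,e)\le\theta_j$. An admitted item is hashed independently to one position in each of the $k$ logical bitmaps of $g$, and those bits are set.

• *Query.* To test an item that a layer admits, we take the AND of its $k$ bits. We use only *sparse* layers, in which at most a quarter of each array is set. The decoder tests all possible admitted items.

### C. Error Bound

**Lemma 1:** With probability $1-O(1/N)$, the following holds. Every nonempty flow $g$ has a *class* $j\in\{0,\dots,L\}$ and an integer estimate $\hat c_g$. For each $j$, the decoder obtains a rate $q_j\in\{1,\frac14,\frac1{16},\dots\}$ and lists the flows of class $j$ with $u(g)\le q_j$, together with their estimates. Moreover:

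(a) In class $j$ we have $0.9\cdot2^j\le c_g<3\cdot2^j$, $\;2^j\le\hat c_g<3\cdot2^j$, and $|c_g-\hat c_g|\le\gamma\hat c_g$. If $\theta_j=1$, then $\hat c_g=c_g$.

(b) If $q_j<1$, then $K_j>w$ and $1/q_j\le4K_j/w$.

(c) For every interval, if $n$ flows of class $j$ other than $f$ have estimates in the interval and $s$ of them are listed, then $|q_jn-s|\le\Lambda\sqrt{s+1}$.

*Proof:* Let $x_{g,j}$ count the distinct elements of $g$ with $u(g,e)\le\theta_j$. By Chernoff bounds, with the stated probability,
$$|x_{g,j}/\theta_j-c_g|\le\tfrac\gamma2\max\{c_g,2^j\}\quad\text{for all }g,j.$$
The inequality $x_{g,j}/\theta_j\ge2^j$ then holds when $c_g\ge1.01\cdot2^j$ and fails when $c_g\le0.99\cdot2^j$. For a nonempty flow it holds at $j=0$, so it holds on an initial interval of indices. Define the class as the last such $j$, and put $\hat c_g=x_{g,j}/\theta_j$. This gives (a).

Fix the sampling hashes. Consider an absent item that layer $(a,j)$ admits and whose flow has $x_{g,j}\le l/4$. In one array, its logical position coincides with that of a recorded element of $g$ with probability at most $1/4$. Otherwise its physical position is uniform and independent of the array's contents. So the probability that the layer is sparse and the item passes the test is at most $2^{-k}$.

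A union bound over the $N^6$ possible items and all layers excludes this event. Recorded items always pass. A sparse layer therefore reveals $\min\{x_{g,j},l/4+1\}$ for every flow with $u(g)\le4^{-a}$.

Let $q_j=4^{-a}$ for the least $a$ such that layers $(a,j)$ and $(a,j+1)$ are both sparse. These two layers identify the sampled flows of class $j$ and their estimates.

The number of ones in an array of layer $(a,j)$ is at most $\sum_{g:u(g)\le4^{-a}}\min\{l,x_{g,j}\}$. This is a sum of independent terms in $[0,l]$ with mean at most $4^{-a}l(K_j+1)$. By Chernoff bounds, both layers are sparse whenever $4^{-a}K_j\le w$. Hence $q_j$ exists and (b) holds.

Finally, classes and estimates are independent of the values $u(g)$. Chernoff bounds give (c), after a union bound over all rates, all classes and the $O(N^2)$ distinct intervals. ∎

We call the decoder's lists and rates the *survey*. Let $n_j$ be the number of flows other than $f$ in class $j$. By (a),
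$$n_j\le2K_j,\qquad\sum_i n_i\min\{1,2^{i-j}\}\ge K_j/4. \tag{3}$$

## IV. Changes That an Algorithm Cannot Detect

### A. Transcripts

Fix the hash functions of $\mathcal A$. Divide a stream into segments owned by players, each of whom generates its segments from its own input and private coins. A *transcript* $\Pi$ lists the memory states at specified boundaries in every pass. It includes all boundaries between different players and the final state.

The probability of a transcript is a product of one factor per player, each depending only on that player's input. This is the *rectangle property*.

Write $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$, which bounds total variation distance from above. The rectangle property implies *cut-and-paste* [16]: the distance $h$ between the transcript laws of two input tuples is unchanged if some players swap their inputs between the tuples.

Information is measured in nats. Suppose a bit $X$ gives $\Pi$ the laws $P_0$ and $P_1$, and let $\tau=\sum(P_0-P_1)^2/(P_0+P_1)$. Then
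$$h^2\le\tau\le2h^2,\qquad I(\Pi;X)\le\tau,\qquad \tau\le4I(\Pi;X)\ \text{ if $X$ is fair}. \tag{4}$$
The first relation holds term by term. The second follows by bounding relative entropy by $\chi^2$ divergence. The third is Pinsker's inequality applied to the posterior of $X$.

### B. Hiding Items among Duplicates

Let $D_1,\dots,D_G$ be independent random objects, called *decoys*. Each determines a set of items $U_g$, its *block*, and all blocks have the same law $\mu$.

A *screen* is a run of $T$ consecutive rounds, where $T$ is a power of two. Round $t$ lists, in sorted order, a fixed set $E_t$ together with every $U_g$ for which two independent fair coins $\alpha_{g,t},\beta_{g,t}$ both equal 1. The rest of the stream may be any function of the decoys.

Let $\Pi$ be the transcript at all round boundaries. Let $\mathcal R$ consist of the hash functions of $\mathcal A$, the decoys and the coins $\alpha$. For sets $V=(V_1,\dots,V_T)$, let $P_V$ be the law of $\Pi$ given $\mathcal R$ when each $V_t$ is added to $E_t$.

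**Lemma 2:** Suppose $V$ is independent of all the randomness above, and each $V_t$ either has law $\mu$ or is always empty. The sets $V_t$ may depend on one another arbitrarily. Then
$$\mathbb E_{\mathcal R,V}\,h^2(P_V,P_\emptyset)=O(TB/G).$$

*Proof:* We first reduce to one round by Jayram's argument [17]. Fix $\mathcal R$ and $V$, and make each round a player. Let $P_J$ be the law when $V_t$ is added only for $t\in J$. For disjoint $J,J'$, cut-and-paste gives $h(P_J,P_{J'})=h(P_{J\cup J'},P_\emptyset)$. For a partition of the rounds into $n$ parts, Euclidean geometry gives
$$\sum_{\{J,J'\}}h^2(P_J,P_{J'})\le n\sum_Jh^2(P_J,P_\emptyset).$$
A random perfect matching of the parts contains each pair with probability $1/(n-1)$. So we can merge the parts in pairs while multiplying $\sum_Jh^2(P_J,P_\emptyset)$ by at most $n/(n-1)$. Since $\prod_{i\ge1}2^i/(2^i-1)<4$,
$$h^2(P_V,P_\emptyset)\le4\sum_th^2(P_{\{t\}},P_\emptyset).$$
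Fix $t$ with $V_t\sim\mu$, and put $\Phi=h^2(P_{\{t\}},P_\emptyset)$. It remains to show that $\mathbb E\Phi=O(B/G)$.

Give round $t$ to Alice and everything else to Bob. Their transcript $\Gamma$ has at most $3B$ bits. Generate each decoy by drawing two independent copies and selecting one with a fair bit $y_g$. Make the following public: the hash functions, all copies, all $\alpha_{g,t}$ for this $t$, and those $y_g$ with $\alpha_{g,t}=1$.

Each index $g$ now has one private fair bit. It is Alice's $\beta_{g,t}$ if $\alpha_{g,t}=1$, and Bob's $y_g$ otherwise. The coins of other rounds are private to Bob. Let $I_g$ be the information that $\Gamma$ gives about the bit of $g$, conditional on the public data. These bits are independent, so $\sum_gI_g\le3B$.

Fix all public data except $\alpha_{g,t}$ and $y_g$. Let $Q_{xy}$ be the law of $\Gamma$ when Bob uses copy $y$ of decoy $g$ and Alice lists the block of copy $x$. Here $x=\bot$ means that she lists neither block. By (4), each of
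$$h^2(Q_{\bot0},Q_{\bot1}),\qquad h^2(Q_{\bot0},Q_{00}),\qquad h^2(Q_{\bot1},Q_{11})$$
has expectation $O(I_g)$. Cut-and-paste gives $h(Q_{10},Q_{\bot1})=h(Q_{11},Q_{\bot0})$. The triangle inequality then gives
$$h(Q_{10},Q_{\bot0})\le h(Q_{11},Q_{\bot1})+2h(Q_{\bot0},Q_{\bot1}).$$
The same holds with 0 and 1 exchanged. So, when $\alpha_{g,t}=0$, adding the block of the unselected copy changes the law of $\Gamma$ by $O(I_g)$ in expected squared distance. This block has law $\mu$ and is independent of $\mathcal R$, so it can play the role of $V_t$.

By the rectangle property, the law of Bob's private variables given $\Gamma$ does not depend on Alice's input. Revealing them therefore leaves this distance unchanged. Together with $\Gamma$, $y_g$ and the public data, they determine $\Pi$ and $\mathcal R$. The law of $\mathcal R$ is the same in both experiments. Data processing now gives
$$\mathbb E\big[\Phi\cdot\mathbf 1\{\alpha_{g,t}=0\}\big]=O(I_g).$$
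Sum over $g$. At least $G/4$ of the coins $\alpha_{g,t}$ are zero, except with probability $e^{-G/8}$. As $\Phi\le2$, we obtain $\mathbb E\Phi=O(B/G)$. ∎

### C. Hiding Small Correlations

Let $(X_i,Y_i)\in\{\pm1\}^2$ be independent pairs with laws $(1+\rho_ixy)/4$, where $|\rho_i|\le1/2$. Alice holds $X$ and Bob holds $Y$. Let $P$ be the law of their transcript $\Pi$, and let $Q$ be its law when all $\rho_i$ are zero. Put $Z_i=(X_{<i},Y_{>i})$ and, under the correlated inputs,
$$J_i=I(\Pi;X_i\mid Y_i,Z_i)+I(\Pi;Y_i\mid X_i,Z_i).$$

**Lemma 3:** We have $\mathrm{KL}(P\|Q)\le12\sum_i\rho_i^2J_i$. Moreover, $\sum_iJ_i$ is at most twice the entropy of $\Pi$, and
$$J_i\le I(\Pi;X_i\mid\text{all other bits})+I(\Pi;Y_i\mid\text{all other bits}). \tag{5}$$

*Proof:* The relative entropy between the two joint laws of $(X,Y,\Pi)$ is $I(X;Y)$. Under uncorrelated inputs, $X$ and $Y$ are independent given $\Pi$. The chain rules therefore give, as in [18],
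$$\mathrm{KL}(P\|Q)\le I(X;Y)-I(X;Y\mid\Pi)\le\sum_i\big[I(X_i;Y_i)-I(X_i;Y_i\mid\Pi,Z_i)\big].$$

Fix $i$ and write $\rho=\rho_i$. By the rectangle property, the posterior of $(X_i,Y_i)$ given $(\Pi,Z_i)$ has the form
$$\nu(x,y)=\frac{(1+ax)(1+by)(1+\rho xy)}{4(1+\rho ab)},\qquad a,b\in[-1,1].$$
Let $\bar x,\bar y$ be its means. Its covariance is $\rho(1-a^2)(1-b^2)/(1+\rho ab)^2$.

By the variational formula for relative entropy, the mutual information under $\nu$ is at least $\mathbb E_\nu\ln(1+\rho xy)-\ln(1+\rho\bar x\bar y)$. The first term averages to $I(X_i;Y_i)$, and $\mathbb E_\nu[xy]$ averages to $\rho$. So the $i$th bracket is at most
$$\rho\,\mathbb E[\bar x\bar y]=\rho^2\,\mathbb E\Big[1-\frac{(1-a^2)(1-b^2)}{(1+\rho ab)^2}\Big]\le\tfrac32\rho^2\,\mathbb E[a^2+b^2],$$
where we used $(1+\rho ab)^{-2}\ge1-|ab|$.

Given $Y_i=y$, the posterior mean of $X_i$ differs from its prior mean by $|a|(1-\rho^2)/(1+\rho ay)\ge|a|/2$. The same holds for $Y_i$ and $b$. Pinsker's inequality gives $\mathbb E[a^2+b^2]\le8J_i$, which proves the first claim.

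Different pairs are independent, so conditioning on further bits from other pairs can only increase the two terms of $J_i$. This gives (5). With the chain rule, it also gives $\sum_iJ_i\le I(\Pi;X\mid Y)+I(\Pi;Y\mid X)$. ∎

## V. Simulating Streaming Algorithms

Fix an input, a queried flow $f$, and an outcome of the sketch for which Lemma 1 holds. The decoder builds a random *model stream* from the survey, runs $\mathcal A$ on it, and returns the answer.

In the analysis we alter the model in a few steps, which may use the true spreads. The *effect* of a step is the total variation distance between the laws of the answer before and after it.

### A. Model Streams

Every flow and element of the model receives an independent uniform identifier. We draw $O(N)$ identifiers, so they are distinct with probability $1-O(1/N)$.

The model begins by listing some *base flows*. Each is assigned a class $i$ and has at least $\max\{1,2^{i-1}\}$ designated *core* elements. The number $n_i'$ of base flows in class $i$ will satisfy
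$$n_i'\ge n_i/8-K_i/L^2. \tag{6}$$
If the survey lists $f$ in a class with $q_j=1$, we represent it by one extra base flow, which is not counted in $n'_j$, and we query that flow. Otherwise we query a fresh identifier.

For each class $j$ with $q_j<1$, choose $i$ to maximize $n_i'\min\{1,2^{i-j}\}$, and put
$$z=\max\{1,2^{\min\{i,j\}-1}\},\qquad T=2^{j+2}/z.$$
A *screen of width $\omega$ for class $j$* has $T$ rounds and $G=\lfloor n_i'/\omega\rfloor$ decoys. The decoys are disjoint groups of $\omega$ base flows of class $i$, with all their identifiers and other per-flow randomness. A block consists of $z$ core elements from each flow of the group. The sets $E_t$ are empty, so the screen contains only duplicates.

We append one such screen for every power of two $\omega\le n_i'$. We append one more, of width 1, for the queried flow. All streams below have length $O(L^2N^2)\le N^3$.

**Lemma 4:** Assume (6), and let $q_j<1$.

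(a) For every power of two $\omega\le K_j/L^2$, the screen of width $\omega$ exists and has $T/G=O(L\omega/K_j)$.

(b) Any $\Delta\le K_j/L^2$ new flows, with prescribed spreads in $(2^{j-1},2^{j+2}]$, can be added with effect $O(\sqrt{LB\Delta/K_j})$.

(c) If $f$ has class $j$, it can be added under the queried identifier, with its exact spread, with effect $O(\sqrt{LB/w})$.

*Proof:* By (1), (3) and (6),
$$\sum_in_i'\min\{1,2^{i-j}\}\ge\frac{K_j}{32}-\frac{(L+1)K_j}{L^2}\ge\frac{K_j}{64}.$$
The largest term is thus $\Omega(K_j/L)$. Since $T\le8/\min\{1,2^{i-j}\}$, part (a) follows.

A prescribed spread lies between $z$ and $Tz$. The flow can therefore be covered by $T$ possibly overlapping sets of exactly $z$ elements. For $\omega$ new flows, let $V_t$ contain the $t$th set of each. Every $V_t$ has the law of a decoy block.

Condition on all randomness in the stream other than this screen's decoys, its coins and the new flows. Other screens may use the same base flows, which Lemma 2 permits. That lemma bounds the effect by $O(\sqrt{LB\omega/K_j})$. Summing over the binary expansion of $\Delta$ proves (b).

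For (c), use the extra screen and $K_j>w$. The distance in Lemma 2 is conditional on $V$, so the answer may depend on the new flow's identifier. ∎

### B. Arbitrary Queries

**Theorem 1:** For all $N$ and $B$, there is a layered kJoin sketch of $O(B^5L^{22})$ bits with the following property. If a streaming algorithm of cost at most $B$ has error $\delta$ for a symmetric spread query, then the query can be answered from the sketch with error $\delta+O(1/L)$ on every input with at most $N$ distinct items.

*Proof:* Take $\gamma=1/(BL^2)$ and $w=B^3L^{14}$. The size follows from (2).

*The model.* Cut $[2^j,3\cdot2^j)$ into $O(1/\gamma)$ bins of length at most $\gamma2^j$, and assign the flows of class $j$ to bins by their estimates. If $v$ is the least integer in a bin, then every flow in that bin satisfies
$$|c_g-v|\le r_j,\qquad\text{where } r_j=\lfloor4\gamma2^j\rfloor.$$

Suppose a bin has $s$ listed flows other than $f$. Give it $s$ base flows if $q_j=1$. Otherwise give it
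$$\max\big\{0,\big\lceil(s-\Lambda\sqrt{s+1})/q_j\big\rceil\big\}$$
base flows. By Lemma 1(c), this number is at most the true count and falls short by at most $2\Lambda\sqrt{s+1}/q_j$.

By Lemma 1(c) again, the class has $O(q_jn_j+\Lambda^2)$ listed flows. When $q_j<1$, Cauchy–Schwarz, Lemma 1(b) and (3) bound its total shortfall by
$$\Delta_j=O\Big(L\sqrt{\frac{n_j}{q_j\gamma}}+\frac{L^2}{q_j\gamma}\Big)=O\Big(\frac{K_j}{BL^5}\Big). \tag{7}$$
In particular, (6) holds.

A base flow of class $j$ with bin value $v$ receives $v-3r_j$ elements. Set aside $G_0=\lfloor1/(32\gamma)\rfloor$ disjoint groups of $2r_j$ of them. At least $2^j/2$ elements remain, and they form the core.

Append one further screen with two rounds and $G_0$ decoys. Its $g$th decoy, which is also its block, consists of the $g$th groups of all base flows. Given the flow identifiers, these decoys are independent and identically distributed.

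*Correcting the model.* Match the base flows with distinct true flows in the same bins, and match the extra base flow, if any, with $f$. A base flow matched with a flow of spread $c$ lacks $c-v+3r_j\in[2r_j,4r_j]$ elements. Cover these missing elements by two sets of size $2r_j$, and add one set in each round of the last screen. Doing this for all base flows adds two sets with the law of a block. By Lemma 2, the effect is $O(\sqrt{B\gamma})=O(1/L)$.

Next add the unmatched true flows other than $f$, with their exact spreads. By (7) and Lemma 4(b), the effect is $O(L^{-2})$ per class. If $f$ is nonempty and still missing, add it by Lemma 4(c).

The total effect is $O(1/L)$. Unless identifiers collide, the final stream has exactly the true profile and the true value of $c_f$. On that stream, $\mathcal A$ gives a valid answer with probability at least $1-\delta$. ∎

### C. Monotone Queries

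For a monotone query it is enough to move the model above or below the true input. We can then hide relative errors of order $B^{-1/2}$, in place of $B^{-1}$. The main step uses Lemma 2 to bound each term in Lemma 3.

**Theorem 2:** For all $N$ and $B$, there is a layered kJoin sketch of $O(B^2L^{16})$ bits with the following property. If a streaming algorithm of cost at most $B$ has error $\delta$ for a monotone query, then the query can be answered from the sketch with error $2\delta+O(1/L)$ on every input with at most $N$ distinct items.

*Proof:* Take $\gamma=1/(\sqrt BL^2)$ and $w=BL^8$. The size follows from (2).

*The flows of the model.* Each model flow has a class $j$ and a *nominal spread* $v\in[2^j,3\cdot2^j)$. Put $r=0$ if $\theta_j=1$, and $r=\lfloor v/6\rfloor$ otherwise. The flow has $v-3r$ core elements and $2r$ *slots*.

A slot has two possible elements and two independent fair signs. The flow's *left list* contains the core and, from each slot, the element chosen by the first sign. Its *right list* is defined likewise by the second signs. The spread of the flow is $v-r$ plus the number of slots whose signs differ.

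If $q_j=1$, each listed flow of class $j$ yields one base flow, with its estimate as nominal spread.

If $q_j<1$, put $W=1/q_j$ and $i_0=(24\Lambda)^2$. Let $v_1\ge\dots\ge v_M$ be the listed estimates, excluding that of $f$. For each $i_0<i\le M$, create $W/4$ base flows and $W$ *candidate flows*, all of nominal spread $v_i$.

Lemma 1(c) gives $n_j\le2W\max\{M,i_0\}$, and so $n_j'\ge n_j/8-Wi_0/4$. Lemma 1(b) gives
$$Wi_0=O\big(K_j/(BL^6)\big). \tag{8}$$
Hence (6) holds.

*The order of the model.* The stream contains the left lists of all base flows, then their right lists, and then the screens of Section V-A.

For each class with $q_j<1$, append a *candidate screen* of width 1, lengthened to $4T$ rounds. Each candidate $\phi$ has two independent fair *presence signs* $X_\phi,Y_\phi$. If $X_\phi=1$, its left list is placed in the first $T$ rounds and its right list in the next $T$ rounds. Each list is covered by sets of $z$ elements, as in Lemma 4. If $Y_\phi=1$, the same is done in the last $2T$ rounds. Candidates appear nowhere else.

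Fix a direction $\sigma\in\{\pm1\}$. We now move the profile above the true one if $\sigma=1$, and below it if $\sigma=-1$.

*Step 1: changing the spreads.* Give the two signs of every slot correlation $-16\sigma\gamma$. Condition on all other randomness in the stream. Alice owns the segments that hold left lists, and Bob owns the rest. Ownership changes $O(L)$ times per pass, so their transcript has $O(LB)$ bits. By Lemma 3 and Pinsker's inequality, the effect is $O(\sqrt{\gamma^2LB})=O(1/L)$.

If $\theta_j<1$, then $v>l/16$, and the mean spread moves by $16\gamma r\ge2\gamma v$. Hoeffding's inequality shows that, with probability $1-O(1/N)$, all such flows have spread at least $(1+\gamma)v$ when $\sigma=1$, and at most $(1-\gamma)v$ when $\sigma=-1$. If $\theta_j=1$, the spread is exactly $v$.

*Step 2: changing the number of flows.* Treat the classes with $q_j<1$ one at a time. For a candidate $\phi$ of index $i$, give its presence signs correlation
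$$\rho_\phi=-12\sigma\Lambda/\sqrt i.$$
We have $|\rho_\phi|\le1/2$ because $i>i_0$.

Condition on the hash functions of $\mathcal A$ and on all randomness in the stream except this screen's presence signs and its coins $\beta$. Alice owns the first half of the screen, and Bob owns everything else. Let $\Pi$ be the transcript at all round boundaries of the screen.

To bound $J_\phi$, fix the other candidates and their presence signs, and regard their items as the sets $E_t$. Compare any value of $(X_\phi,Y_\phi)$ with $(-1,-1)$. By Lemmas 2 and 4(a), the squared distance between the two transcript laws averages to $O(LB/K_j)$. The triangle inequality extends this bound to any two values. Then (4) and (5) give $\mathbb EJ_\phi=O(LB/K_j)$.

By Lemma 3, the expected relative entropy of the change is
$$O\Big(\frac{LB}{K_j}\cdot W\Lambda^2\sum_{i\le M}\frac1i\Big)=O(L^4B/w)=O(L^{-4}).$$
The effect is $O(L^{-2})$ per class and $O(1/L)$ in total.

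*Step 3: covering the largest flows.* If $\sigma=1$, add $2Wi_0$ flows of spread $2^{j+2}$ in each class with $q_j<1$. This is also their nominal spread. By (8) and Lemma 4(b), the total effect is $O(1/L)$.

*Comparison with the input.* Fix a class with $q_j<1$ and a threshold $x\le3\cdot2^j$. Let $n(x)$ count the true flows of the class, other than $f$, with estimate at least $x$. Let $s$ count the indices with $v_i\ge x$. By Lemma 1(c),
$$|n(x)-Ws|\le W\Lambda\sqrt{s+1}. \tag{9}$$

Let $n^*(x)$ count the base flows and present candidates of the class with nominal spread at least $x$. A candidate is present with probability $(3-\rho_\phi)/4$. So an index $i>i_0$ contributes $W(1+3\sigma\Lambda/\sqrt i)$ flows in expectation.

Suppose $s>i_0$. Then
$$\sum_{i_0<i\le s}\frac{3\Lambda}{\sqrt i}\ge3\Lambda(\sqrt s-\sqrt{i_0})=3\Lambda\sqrt s-\frac{i_0}8.$$
By Hoeffding's inequality, with probability $1-O(1/N)$, every $n^*(x)$ is within $W\Lambda\sqrt s$ of its mean. Together with (9), this gives
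$$\begin{aligned}
n^*(x)+2Wi_0&\ge W(s+2\Lambda\sqrt s)\ge n(x)&&\text{if }\sigma=1,\\
n^*(x)&\le W(s-2\Lambda\sqrt s)\le n(x)&&\text{if }\sigma=-1.
\end{aligned}$$
If $s\le i_0$, then $n^*(x)=0$ and $n(x)\le2Wi_0$, so the same comparisons with $n(x)$ hold.

Thus, in each class, the sorted nominal spreads dominate the sorted estimates when $\sigma=1$, and are dominated by them when $\sigma=-1$. For classes with $q_j=1$ the two sequences are equal. Step 1 and Lemma 1(a) turn this into the same comparison between actual spreads. The altered profile therefore lies on the desired side of the true profile.

If $f$ is represented by a base flow, Step 1 can move its spread to either side of $c_f$, independently of $\sigma$. Otherwise, if $f$ is nonempty, we add it exactly by Lemma 4(c).

*Size of the altered stream.* If $M>i_0$, Lemma 1(c) gives $WM\le\frac{16}{15}n_j$. Every class thus has at most $\frac43n_j$ base and candidate flows, each of spread at most $3.5\cdot2^j$. By Lemma 1(a), these flows and the queried flow contain at most $6N$ distinct items. Step 3 adds at most $N$ items, by (8) and $2^jK_j\le N$. So the guarantee of $\mathcal A$ applies.

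*The answer.* Choose the directions for the profile and for $f$ so that the lower endpoint does not decrease. On the altered stream, the answer is at least the true value of $\mathrm{lo}$ with probability at least $1-\delta-O(1/N)$. On the unaltered model, this holds with probability at least $1-\delta-O(1/L)$. A second choice of directions gives the corresponding bound for $\mathrm{hi}$. A union bound completes the proof. ∎

## VI. Multi-stream Measurement

Suppose several devices use the same hash functions. The bitwise OR of their layered sketches is the sketch of the union of their streams. Theorems 1 and 2 therefore hold for any number of overlapping streams whose union has at most $N$ distinct items, even though $\mathcal A$ was designed for one stream.

We now show that the quadratic loss is necessary. In a *multi-stream scheme*, devices with shared randomness each send one message to a server, which answers the query for the union of their streams. Every mergeable sketch gives such a scheme, whatever its merge operation is.

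**Theorem 3:** For $1\le B\le N^{1/3}$, there is a monotone query that a two-pass algorithm answers with $O(BL^2)$ bits and error $1/100$. Every multi-stream scheme that answers it with error $1/3$, for up to $N$ devices and $N$ distinct items, needs messages of $\Omega(B^2)$ bits.

*Proof:* Put $d=\lfloor N/(2B)\rfloor$ and $\epsilon=1/(6\sqrt B)$. Let $c_{(1)}\ge c_{(2)}$ be the two largest spreads. The answer must be 1 if
$$c_{(1)}\ge(\tfrac12+2\epsilon)d\quad\text{or}\quad c_{(2)}\ge d/4.$$
It must be 0 if $c_{(1)}\le(\frac12+\epsilon)d$ and $c_{(2)}\le d/8$. Otherwise any answer in $[0,1]$ is valid. Both endpoints are nondecreasing, so the query is monotone.

*The algorithm.* In the first pass, keep a hash sample of the distinct items at rate $CL/d$, giving up if it exceeds $O(BL)$ items. Call a flow large if its estimated spread is at least $3d/16$. With probability $1-O(1/N)$, the sample fits, all flows of spread at least $d/4$ are large, and no flow of spread at most $d/8$ is large.

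Answer 1 if at least two flows are large, and 0 if none is. If exactly one is large, estimate its spread in the second pass within relative error $\epsilon/3$, by keeping its $O(\epsilon^{-2})$ smallest hash values. Compare the estimate with $(\frac12+\frac32\epsilon)d$. The memory is $O(BL^2)$ bits.

*The lower bound.* Take $d$ devices, $n=N/2$ flows, and a uniformly random special flow $g^*$. Every other flow has one random element, common to all devices, and each device sees it independently with probability $1/2$. The special flow has an independent random element for each device. The device sees it with probability $1/2$ in one case and $1/2+3\epsilon$ in the other.

There are at most $N$ distinct items. Since $\epsilon^2d=\Omega(N^{1/3})$, the required answers in the two cases are 0 and 1 with probability $1-o(1)$.

Reveal $g^*$, all identifiers and the shared randomness to the server. Given these, the messages are independent. Consider one device, and let $I$ be the information that its message gives, in the first case, about whether it saw $g^*$. By (4), the $\chi^2$ divergence of its second message law from its first is $2(3\epsilon)^2\tau\le72\epsilon^2I$.

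The $n$ element identifiers associated with this device are independent of $g^*$, and its $n$ presence bits are independent. If messages have $b$ bits, then $I$ averages to at most $b/n$. The total relative entropy between the two cases is therefore at most $72\epsilon^2db/n=O(b/B^2)$. Distinguishing them requires $b=\Omega(B^2)$. ∎

## VII. Conclusion

For symmetric spread queries, sampled logical bitmaps with position-aware decoding are within a polynomial of every streaming algorithm in our model. For monotone queries, the largest possible gap is quadratic, up to logarithmic factors, in the product of passes and memory.

These results concern memory only. The logarithmic factors are large, and the decoder takes time polynomial in $N$ in addition to one run of the given algorithm, so it does not support online queries. For non-monotone queries, the best exponent lies between 2 and 5. Our lower bound uses two passes, and the best exponent for one-pass algorithms remains open.
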